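# Small Maximum Likelihood under Mixture Models: An Efficient Approximation Scheme for Bounded Rate Ratios and Limits to Its Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Phylogenetic analyses commonly assign each alignment site a hidden class that determines its rate, its substitution process, its branch lengths, or its tree. We study maximum likelihood for such mixtures when the trees are given. We assume a complete alignment over a fixed alphabet, a fixed number of branch-length vectors, and irreducible stationary substitution processes whose nonzero rates lie within a fixed ratio. Under these assumptions, the negative log likelihood has a deterministic efficient polynomial-time approximation scheme, and a randomized scheme running in near-linear time. The data and branch lengths are arbitrary, and the mixture weights and substitution rates may be fitted along with the lengths. The previous scheme covered a single symmetric process; the previous ratio for rate mixtures on $n$ leaves was $n+\varepsilon$. We also show that, unless $P=NP$, no approximation scheme exists if supplied rates may have unbounded ratio, if entries may be missing, or if the number of trees is unbounded.

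## 1. Introduction

**Small Maximum Likelihood** (Small ML) asks for the parameters that best explain an alignment on a given phylogeny. Foroughmand-Araabi and Goliaei [1] gave a polynomial-time approximation scheme (PTAS) when every site follows the same symmetric substitution process. They asked whether the exponent of its running time can be made independent of the accuracy, and they raised the extension to more general evolutionary models.

The models used for sequence data are usually mixtures. Sites may differ in rate, as in the discrete gamma model [2]. They may have unrelated branch lengths on one tree, which is called **heterotachy** [3,4]. They may also follow different trees [5].

A mixture obstructs the decomposition used in [1]. Prescribing an ancestral sequence no longer separates the likelihood, because the hidden class of a site is shared by all parts of the tree. Fitting the lengths therefore includes a clustering problem on the sites. This paper gives an approximation scheme for the combined problem.

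The input contains an alignment of $M$ sites on $n$ leaves, over $k\ge2$ states and with no missing entries. It also contains rooted binary trees $T_1,\dots,T_g$ on those leaves. The trees may coincide, but each has its own free vector of branch lengths. A **mixture** has $s$ classes. Each class has a positive weight, a generator, and one of the trees, and starts from the stationary distribution of its generator. We also allow **invariant** classes, whose lengths are fixed at zero.

A generator is **$\Lambda$-bounded** if it is irreducible and its nonzero off-diagonal entries lie in $[1/\Lambda,1]$. It need not be reversible. Since lengths are free, this condition only bounds the ratios between nonzero rates of classes that share a length vector. Rate mixtures have $g=1$. Heterotachy under the Jukes–Cantor or Cavender–Farris–Neyman (CFN) model has $T_1=\dots=T_g$ and $\Lambda=1$.

Let $L(t)$ be the negative log likelihood at lengths $t$. Let $B$ be the negative log likelihood of the sequence at one fixed leaf, which does not depend on $t$. The **normalized loss** is
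$$F(t)=L(t)-B\ge0.$$
For uniform stationary distributions, $B=M\ln k$, as in [1]. Stars denote infima.

### 1.1. Main results

Write $N_{\rm in}$ for the input length, with the sites listed explicitly.

**Theorem 1 (Efficient scheme for mixtures).** Given a complete alignment, $g$ trees, a mixture of $s$ classes with rational weights and rational $\Lambda$-bounded generators, and rational $0<\varepsilon\le1$, a deterministic algorithm returns rational lengths $\widehat t$ with
$$F(\widehat t)\le(1+\varepsilon)F^\star,\qquad L(\widehat t)\le(1+\varepsilon)L^\star .$$
It runs in time $\chi N_{\rm in}^4$, where $\chi$ is a computable function of $\varepsilon,k,\Lambda,s$. A randomized version succeeds with probability at least $3/4$ in time $\chi N_{\rm in}(\log N_{\rm in})^{g+O(1)}$.

The weights may be arbitrarily small, and the different length vectors may have arbitrarily different scales. The case of one CFN class answers the running-time question of [1].

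**Theorem 2 (Fitting the mixture).** Suppose the weights and the $\Lambda$-bounded generators are optimized together with the lengths, on a complete alignment and $g$ given trees. Then $L$ can be approximated within $1+\varepsilon$ in the same running times, with $\chi$ depending only on $\varepsilon,k,\Lambda,g$. The number of classes on each tree may be capped or unrestricted, and the generators may be required to be reversible.

The next theorem shows that three of the restrictions cannot be dropped.

**Theorem 3 (Limits).** For some constant $c>0$, approximating $L^\star$ within $1+c$ is NP-hard in each of the following settings.

- **(a)** There is one tree, a complete alignment, and two CFN rate classes whose rational rates and weights are supplied in binary.
- **(b)** There is one tree and one CFN class, and the alignment has missing entries, which are summed out.
- **(c)** The alignment is complete, the number of trees is part of the input, and each tree carries one CFN class of equal weight.

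### 1.2. Related work and approximation landscape

**Table 1. Approximating $L$ on given trees.** EPTAS denotes a scheme whose running-time exponent is independent of the accuracy. These entries assume complete data and fixed $k,g$. The $n+\varepsilon$ bounds of [1] concern reversible generators and need no bound on rate ratios. A dash means that we know of no earlier result.

| Model | Earlier result | This paper |
|---|---|---|
| One symmetric process | PTAS with exponent $2^{O(1/\varepsilon)}$ [1] | EPTAS |
| One supplied generator | $n+\varepsilon$ [1] | EPTAS for fixed $\Lambda$ |
| Supplied rate mixture | $n+\varepsilon$; no FPTAS unless $RP=NP$ [1] | EPTAS for fixed $s,\Lambda$; no PTAS for $s=2$ and unbounded $\Lambda$ unless $P=NP$ |
| Heterotachy; tree mixtures | – | EPTAS for fixed $s,\Lambda$ |
| Fitted weights and generators | – | EPTAS for fixed $\Lambda$ |

Prescribing observed sequences at periodic depths originates with Wang, Jiang, and Lawler [6]. Elias and Tuller [7] applied it to ancestral likelihood, and [1] carried it to marginal likelihood. Our Lemmas 5 and 7 adapt the entropy and replacement lemmas of [1] to general generators. In our version, a single modification of the lengths serves every site and every class. We copy sequences along edge-disjoint paths, as Borchers and Du [8] do for Steiner trees.

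Trying every labeling of a small sample is the exhaustive sampling method of Arora, Karger, and Karpinski [9]. Related methods give schemes for clustering [10], including relative-entropy clustering when probabilities are bounded away from zero [11]. Substitution probabilities have no such lower bound, and a small sample can miss every change on most edges. Sections 3.3–3.5 address this difficulty. We also use the variational form of mixture likelihood [12].

Mossel and Roch [13] reconstruct large phylogenies under rate variation from model-generated data. Our results concern optimization on an arbitrary alignment.

### 1.3. Proof overview

We first compute a constant-factor solution to a simpler objective. Its site losses determine a pool of candidate sites for each tree. Some near-optimal solution uses only these pools, and the total number of changes in each pool is proportional to the optimum.

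Next we split each tree into components of bounded size. Call a component sparse if few pool sites change in it. Its changes are so costly that constant-factor errors in its lengths are negligible. We can therefore set those lengths from the pool counts, without knowing the classes. The remaining components are few enough that one labeled sample of constant size fits them all, with small total error.

The main hardness proof separates two rates so widely that an edge usable by the slow class is saturated for the fast class. Choosing these edges encodes Max-Cut.

## 2. Model and notation

Class $c$ has weight $w_c$, generator $Q_c$, stationary distribution $\pi_c$, and tree index $j(c)$. Put $j(c)=0$ for an invariant class. Discard trees that carry no class, so that $g\le s$, and assume that some tree remains.

An edge of length $t$ has transition matrix $K_t=e^{tQ_c}$. In the analysis we allow $t=\infty$, with every row of $K_\infty$ equal to $\pi_c$. The infimum is then attained at some $t^\star$.

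Let $P_c(z;t)$ be the probability of the leaf pattern $z$ in class $c$. Let $o$ be the fixed leaf defining $B$. For site $i$, with pattern $z^{(i)}$, put
$$\ell_{ic}(t)=-\ln P_c(z^{(i)};t),\qquad f_{ic}(t)=\ell_{ic}(t)+\ln\pi_c(z_o^{(i)})\ge0.$$
Let $q_{ic}\propto w_c\pi_c(z_o^{(i)})$ be the class distribution given leaf $o$. Then
$$F(t)=\sum_iF_i(t),\qquad F_i(t)=-\ln\sum_cq_{ic}e^{-f_{ic}(t)}.$$

An **assignment** $a$ gives each site $i$ a probability vector $(a_{ic})_c$. Jensen's inequality gives
$$F(t)\le\Delta(a)+\sum_{i,c}a_{ic}f_{ic}(t),\qquad 
\Delta(a)=\sum_{i,c}a_{ic}\ln\frac{a_{ic}}{q_{ic}}\ge0. \tag{1}$$
Equality holds when $a$ is the posterior class distribution at $t$. Terms with $a_{ic}=0$ are omitted throughout.

For a length $x$ and a length vector $t$, write
$$\bar x=\min\{x,1\},\qquad \kappa(x)=1+\ln(1/\bar x),\qquad |t|=\sum_e\bar t_e .$$
With $\ln_+=\max\{\ln,0\}$, we will use the inequality
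$$\ln_+x\le\ln A+x/A\qquad(A\ge1). \tag{2}$$

The letter $C$ denotes a computable constant that may change from line to line. It depends only on $k,\Lambda$, except in Sections 3.3–3.7, where it may also depend on $s$. It never depends on $\varepsilon$.

## 3. An efficient approximation scheme

Sections 3.1 and 3.2 concern one class and one pattern $z$. We omit their indices and assume $P(z;t)>0$. The root is $\rho$.

### 3.1. The posterior cost of changes

**Lemma 4 (Transition estimates).** Let $d(\alpha,\beta)$ be the least number of substitutions leading from state $\alpha$ to state $\beta$. For $0\le t\le\infty$, with $0^0=1$,
$$\bar t^{\,d(\alpha,\beta)}/C\le K_t(\alpha,\beta)\le C\,\bar t^{\,d(\alpha,\beta)},\qquad 
|K_t(\alpha,\beta)-\pi(\beta)|\le Ce^{-t/C}, \tag{3}$$
$$K_t(\alpha,\alpha)\ge e^{-C\bar t},\qquad K_t(\alpha,\beta)\le e^{-\bar t/C},\qquad 
\sum_\alpha K_t(\alpha,\beta)\le e^{C\bar t}. \tag{4}$$
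In particular, $\pi(\alpha)\ge1/C$, and $K_{t+u}\ge e^{-C\bar u}K_t$ entrywise.

**Proof.** The matrix $J=I+Q/k$ is stochastic, and
$$K_t=e^{-kt}\sum_{m\ge0}\frac{(kt)^m}{m!}J^m.$$
Suppose $t\le1$ and write $d=d(\alpha,\beta)$. The term $m=d$ contributes at least $e^{-k}(t/\Lambda)^d/d!$. Earlier terms vanish, and the whole sum is at most $(kt)^d$.

For $t\ge1$, the identity $K_t=K_{t-1}K_1$ bounds each entry below by the smallest entry of $K_1$. This uniform lower bound also gives exponential convergence by Doeblin's contraction, proving (3).

The first bound in (4) follows from the term $m=0$ when $t\le1$, and from (3) otherwise. Each row has two entries of size at least $\bar t/C$, which gives the second. Off-diagonal entries are at most $C\bar t$, which gives the third. Finally, $K_{t+u}(\alpha,\beta)\ge K_t(\alpha,\beta)K_u(\beta,\beta)$. $\square$

Define the **cost** of a labeling $x$ of all vertices by
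$$\mathcal E_t(x)=|t|+\sum_{vw\in E:\ x_v\ne x_w}\kappa(t_{vw}).$$

**Lemma 5 (Posterior cost).** Let $\nu$ be the distribution of the labeling $X$ given $z$. Then $\mathbb E_\nu\mathcal E_t(X)\le Cf$. In particular, $|t|\le Cf$, and $f\ge1/C$ if $z$ is nonconstant.

**Proof.** We prove the last two statements first. Suppose $z_v\ne z_o$. With probability at least $\pi(z_o)/C$, the leaves $o,v$ and their lowest common ancestor all have state $z_o$. Hence $P(z;t)\le\pi(z_o)(1-1/C)$, and $f\ge1/C$.

Decompose the tree into downward paths, starting with one at the root. At each internal vertex, continue the current path on the shorter child edge and start a new path on the longer one. Expose these paths from the top down.

The leaf $o'$ of the first path has law $\pi$. For a later path with first edge $e$, the leaf takes its observed value with conditional probability at most $e^{-\bar t_e/C}$. These first edges carry at least half of $|t|$, so
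$$P(z;t)\le\pi(z_{o'})e^{-|t|/C}.$$
For constant $z$, this gives $|t|\le Cf$. Otherwise it gives $|t|\le C(f+1)\le Cf$.

Now put $G(x)=\prod_{vw}K_{t_{vw}}(x_v,x_w)$. We claim that, summing over labelings compatible with $z$,
$$\sum_x\sqrt{G(x)}\le e^{C|t|}. \tag{5}$$
Let $Z_v(\alpha)$ be the corresponding sum below $v$, with $x_v=\alpha$. At a leaf, $\|Z_v\|_1=1$. At an internal vertex, $Z_v$ is the pointwise product of the two vectors $\sqrt{K_{t_{vw}}}\,Z_w$, where $w$ ranges over the children and square roots are entrywise. The column bound in (4) gives
$$\bigl\|\sqrt{K_{t_{vw}}}\,Z_w\bigr\|_2\le e^{C\bar t_{vw}}\|Z_w\|_1.$$
Cauchy–Schwarz bounds $\|Z_v\|_1$ by the product of these two norms, and induction proves (5).

Since $\nu(x)=e^fG(x)\pi(x_\rho)/\pi(z_o)$, Jensen's inequality and (5) give
$$C|t|\ge\mathbb E_\nu\ln\frac{\sqrt{G(X)}}{\nu(X)}
\ge\frac12\,\mathbb E_\nu\ln\frac1{G(X)}-f-C\,\nu(X_\rho\ne z_o).$$
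The last probability is at most $\min\{1,C|t|e^f\}\le Cf$. Thus $\mathbb E_\nu\ln(1/G)\le Cf$.

An off-diagonal entry of $K_t$ is at most $\min\{C\bar t,e^{-\bar t/C}\}$, so its negative logarithm is at least $\kappa(t)/C$. Therefore $\mathcal E_t(x)\le|t|+C\ln(1/G(x))$, which completes the proof. $\square$

### 3.2. Prescribing ancestral states

Order the children of every internal vertex $v$. Let $R_v$ be the path that goes to the left child of $v$ and then follows right children to a leaf. For a leaf, $R_v$ is empty. These paths are edge-disjoint.

Let $y_v$ be the state observed at the end of $R_v$, and let $E(z)$ be the set of edges on which $y$ changes. Neither depends on the lengths or the generator. Write $\tau_v$ for the length of $R_v$, and set
$$t^\dagger_{vw}=t_{vw}+\tau_v+\tau_w.$$
Degrees are at most three, so $|t^\dagger|\le4|t|$.

**Lemma 6 (Copied labeling).** For nonconstant $z$,
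$$|E(z)|\le\sum_{e\in E(z)}\kappa(t^\dagger_e)\le Cf,\qquad 
f\le C\Bigl(|t|+\sum_{e\in E(z)}\kappa(t_e)\Bigr).$$

**Proof.** If $vw\in E(z)$, every compatible labeling $x$ changes on some edge $e'$ of $\{vw\}\cup R_v\cup R_w$. This edge satisfies $\kappa(t^\dagger_{vw})\le\kappa(t_{e'})$. Each edge is charged at most four times, so the first sum is at most $4\mathcal E_t(x)$. Apply Lemma 5.

For the second bound, use $P(z;t)\ge\pi(y_\rho)G(y)$ and Lemma 4. The root term is absorbed because $E(z)$ is nonempty. $\square$

Fix $h\ge2$. Let $S_r$ consist of the nonroot internal vertices at depths congruent to $r$ modulo $h$. Obtain $t^{[r]}$ from $t$ by adding $\tau_v$ to the three edges at each $v\in S_r$. Then $|t^{[r]}|\le4|t|$.

**Lemma 7 (Simultaneous replacement).**
$$\frac1h\sum_{r=0}^{h-1}-\ln\Pr\nolimits_{t^{[r]}}\{z,\ X_{S_r}=y_{S_r}\}\le\ell(t)+\frac{Cf}h .$$

**Proof.** Put $\omega_v(\alpha)=\min\{K_{\tau_v}(\alpha,y_v),K_{\tau_v}(y_v,\alpha)\}$, so that $\sum_\alpha\omega_v(\alpha)\le1$. Write $S=S_r$. No two vertices of $S$ are adjacent. Retaining one term of the semigroup product on each modified edge gives, for every $x_S$,
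$$\Pr\nolimits_{t^{[r]}}\{z,y_S\}\ge\Pr\nolimits_t\{z,x_S\}\prod_{v\in S}\omega_v(x_v)^3.$$
Multiply by $\prod_v\omega_v(x_v)$ and sum over $x_S$. The result is
$$\Pr\nolimits_{t^{[r]}}\{z,y_S\}\ge P(z;t)\;\mathbb E_\nu\prod_{v\in S}\omega_v(X_v)^4 .$$

If $X_v=y_v$, then $-\ln\omega_v(X_v)\le C\bar\tau_v$. Otherwise $X$ changes on some $e\in R_v$, and $-\ln\omega_v(X_v)\le C\kappa(\tau_v)\le C\kappa(t_e)$. In both cases the bound is $C$ times the part of $\mathcal E_t(X)$ on $R_v$. Jensen's inequality, disjointness of the paths, and Lemma 5 finish the proof. $\square$

### 3.3. Estimating the site losses

We return to the mixture. Let $\mathcal N$ be the set of nonconstant sites. If it is empty, zero lengths give $F=0$. Otherwise Lemma 5 gives $F_i\ge1/C$ on $\mathcal N$, so
$$1\le|\mathcal N|\le CF^\star.$$

The algorithm tries powers of two $\Phi,\lambda_1,\dots,\lambda_g$. We analyze a choice satisfying
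$$F^\star\le\Phi\le2F^\star,\qquad \lambda_j/2\le4|t^{\star j}|+1/M\le\lambda_j ,$$
where $t^{\star j}$ is the optimal vector on $T_j$. Each number has $O(\log N_{\rm in})$ possibilities. Lemma 5 implies
$$\lambda_{j(c)}\le Cf_{ic}(t)+2/M\qquad\text{whenever }t\ge t^\star\text{ and }j(c)\ge1. \tag{6}$$
For $i\in\mathcal N$, the term $2/M$ can be absorbed in $C$.

Let $E_{ij}$ be the set $E(z^{(i)})$ on $T_j$. Call nonnegative vectors $u=(u^1,\dots,u^g)$ **feasible** if $\sum_eu^j_e\le\lambda_j$ for all $j$. For $i\in\mathcal N$, define
$$U_i(u)=\min_{c:\ j=j(c)\ge1}\Bigl[\ln\frac1{q_{ic}}+\lambda_j+\sum_{e\in E_{ij}}\kappa(u^j_e)\Bigr]\ge1,
\qquad U(u)=\sum_{i\in\mathcal N}U_i(u).$$

**Lemma 8 (Coarse solution).** A feasible $u$ with $U(u)\le C\Phi$ can be computed in $O(\log(nM))$ passes over the alignment.

**Proof.** Let $u^\star$ be $(t^\star)^\dagger$ truncated at one. It is feasible. For $i\in\mathcal N$, some class has $\ln(1/q_{ic})+f_{ic}(t^\star)\le F_i(t^\star)+\ln s$. Lemma 6 and (6) therefore give $U(u^\star)\le C\Phi$.

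Given a feasible $u$ of finite value, set
$$J_j=\{i\in\mathcal N:|E_{ij}|\le U_i(u)\},\qquad 
u'^{\,j}_e=\frac{\lambda_j}{U(u)}\,\bigl|\{i\in J_j:e\in E_{ij}\}\bigr| .$$
Then $u'$ is feasible. Replace $u$ by $(u+u')/2$.

To analyze this step, consider a site with $U_i(u^\star)<U_i(u)$. Let $j$ be the tree attaining $U_i(u^\star)$. Then $i\in J_j$, and (2) gives
$$U_i(u')\le(1+\ln A)\,U_i(u^\star)+\frac1A\sum_{e\in E_{ij}}\frac{u^{\star j}_e}{u'^{\,j}_e}.$$
When the last term is summed over $J_j$, the counts in the definition of $u'$ cancel, leaving at most $U(u)/A$. Every other site already has $U_i(u)\le U_i(u^\star)$.

Since $\kappa(x/2)\le2\kappa(x)$, the averaged vector costs each site at most $2\min\{U_i(u),U_i(u')\}$. Taking $A=8g$ yields
$$U\bigl((u+u')/2\bigr)\le C\,U(u^\star)+U(u)/4. \tag{7}$$
The starting point $u^j_e=\lambda_j/(2n)$ has value at most $U(u^\star)+2n|\mathcal N|\ln(2nM)$. Iterating (7) proves the lemma. $\square$

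### 3.4. Candidate sites

Assume $\varepsilon\le1/2$. We will obtain additive error $C\varepsilon\Phi$ and rescale $\varepsilon$ at the end. Fix $u$ from Lemma 8 and abbreviate $U_i=U_i(u)$. For a constant $b\ge1$, define the **pool** of tree $j$ by
$$I_j=\{i\in\mathcal N:\lambda_j+|E_{ij}|\le bU_i\}.$$
By construction,
$$\lambda_j|I_j|+\sum_{i\in I_j}|E_{ij}|\le Cb\,\Phi. \tag{8}$$

**Lemma 9 (Restriction to pools).** For a suitable $b=b(\varepsilon,k,\Lambda,s)$, there are lengths $t^+$ and an assignment $a$ such that no site of $\mathcal N\setminus I_j$ gives weight to a class on $T_j$, and
$$\Delta(a)+\sum_{i,c}a_{ic}f_{ic}(t^+)\le F^\star+C\varepsilon\Phi, \tag{9}$$
$$|t^{+j}|\le\lambda_j,\qquad \lambda_j\sum_i\sum_{c:\,j(c)=j}a_{ic}\le C\Phi. \tag{10}$$

**Proof.** Take $t^+=t^\star+\varepsilon u$. By Lemma 4, the increase costs a class on $T_j$ at most $C\varepsilon\lambda_j$ per site. Use (1) with the posterior at $t^\star$, together with (6), to get $F(t^+)\le F^\star+C\varepsilon\Phi$.

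For $i\in\mathcal N$, apply the second bound of Lemma 6 to the class attaining $U_i$. Since $t^+\ge\varepsilon u$ and $|t^{+j}|\le\lambda_j$,
$$F_i(t^+)\le C\bigl(1+\ln(1/\varepsilon)\bigr)U_i.$$
If $i\notin I_j$, the first bound of Lemma 6 and (6) give $f_{ic}(t^+)\ge bU_i/C$ for every class on $T_j$.

The posterior mass of class $c$ is $q_{ic}e^{F_i-f_{ic}}$, and $U_i\ge1$. Thus, for large enough $b$, the excluded classes have total mass at most $\varepsilon$. Let $a$ be the posterior at $t^+$ conditioned on the other classes. This raises the right side of (1) by at most $-|\mathcal N|\ln(1-\varepsilon)\le C\varepsilon\Phi$, proving (9). The last bound in (10) follows from (6) and (9). $\square$

The algorithm knows the pools, but it does not know $a$ or $t^+$.

### 3.5. Sparse components

In this subsection and the next, fix a tree $T_j$, write $\lambda=\lambda_j$ and $I=I_j$, and sum only over classes on that tree. Put $h=\lceil1/\varepsilon\rceil$ and $H=2^{h+1}$.

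Splitting the tree at $S_r$ partitions its edges into **components**, each with fewer than $H$ edges. The terminals of a component are its selected vertices and its original leaves. Prescribe the copied labeling $y$ of site $i$ at the terminals.

Let $\psi_{ic\Gamma}(t)\ge0$ be the negative log probability of these states in component $\Gamma$ under class $c$. In the root component this is a joint probability. In every other component it is conditional on the top state. It depends only on the lengths in $\Gamma$, and
$$\ell_{ic}(t)\le\sum_\Gamma\psi_{ic\Gamma}(t). \tag{11}$$

Set $\Psi_\Gamma=\sum_{i,c}a_{ic}\psi_{ic\Gamma}$. The modified lengths in Lemma 7 are the same for all sites and classes. Hence some residue $r$ gives a vector $t'$ with $|t'|\le4\lambda$ and
$$\sum_\Gamma\Psi_\Gamma(t')\le\sum_{i,c}a_{ic}\ell_{ic}(t^+)+C\varepsilon\Phi. \tag{12}$$
Fix this residue. The quantities $\sum_\Gamma\psi_{ic\Gamma}(t')+\ln\pi_c(z^{(i)}_o)$ are nonnegative. By (9) and (12), their $a$-weighted sum is at most $C\Phi$. Since $|\mathcal N|\le C\Phi$,
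$$\sum_{i\in\mathcal N}\sum_{c,\Gamma}a_{ic}\psi_{ic\Gamma}(t')\le C\Phi. \tag{13}$$

A site is **active** in $\Gamma$ if its terminal states are not all equal. In that case $E_{ij}$ meets $\Gamma$. Let $d_\Gamma$ count the active sites of $I$, and define
$$d=\sum_\Gamma d_\Gamma\le Cb\,\Phi,\qquad v_\Gamma=\lambda d_\Gamma/d,$$
with $v_\Gamma=0$ if $d=0$. Call $\Gamma$ **sparse** if $v_\Gamma<\delta$, and **dense** otherwise. On every edge of a sparse component, the algorithm sets
$$\widehat t_e=\varepsilon v_\Gamma/H. \tag{14}$$

**Lemma 10 (Sparse components).** For a suitable rational $\delta=\delta(\varepsilon,k,\Lambda,s)\in(0,1)$,
$$\sum_{\Gamma\text{ sparse}}\bigl[\Psi_\Gamma(\widehat t)-\Psi_\Gamma(t')\bigr]\le C\varepsilon\Phi.$$

**Proof.** Abbreviate $\psi=\psi_{ic\Gamma}$. Suppose first that the site is inactive, with common terminal state $\alpha$. Its component probability is at most $\pi_c(\alpha)$ in the root component, and at most one elsewhere. At $\widehat t$, the constant labeling attains this bound up to a factor $e^{-C\varepsilon v_\Gamma}$. Since $\sum_\Gamma v_\Gamma\le\lambda$, (10) bounds the total increase from inactive sites by $C\varepsilon\Phi$.

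An active site of positive weight belongs to $I$, so $v_\Gamma>0$. Let $|t'|_\Gamma$ be the part of $|t'|$ in $\Gamma$. Compare the transition matrices by (3), and then use (2) with $A=Hb/\varepsilon$:
$$\psi(\widehat t)-\psi(t')\le CH\Bigl(1+\ln_+\frac{H|t'|_\Gamma}{\varepsilon v_\Gamma}\Bigr)
\le CH\Bigl(1+\ln\frac{AH}\varepsilon\Bigr)+\frac{C\varepsilon}{b}\,\frac{|t'|_\Gamma}{v_\Gamma}.$$

An active site requires at least one change, so $\psi(\widehat t)\ge\ln(1/(C\delta))$. Choose $\delta$ so that the first term on the right is at most $\varepsilon\ln(1/(C\delta))$. Rearranging gives
$$\psi(\widehat t)-\psi(t')\le2\varepsilon\,\psi(t')+\frac{C\varepsilon}{b}\,\frac{|t'|_\Gamma}{v_\Gamma}.$$
The first terms total $C\varepsilon\Phi$ by (13). The active weight in $\Gamma$ is at most $d_\Gamma$, and
$$\sum_{\Gamma:\,d_\Gamma>0}d_\Gamma\frac{|t'|_\Gamma}{v_\Gamma}\le\frac d\lambda\,|t'|\le4d\le Cb\,\Phi.$$
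So the second terms also total $C\varepsilon\Phi$. $\square$

### 3.6. Dense components

There are at most $\lambda/\delta$ dense components. Choose $\xi\le\varepsilon\delta/H$ with $1/\xi$ an integer, and let
$$\mathcal G=\{\xi,2\xi,\dots,1/\xi\}.$$
In each dense component, round the lengths of $t'$ up to $\mathcal G$, or down to $1/\xi$ if they exceed it. By Lemma 4, each transition probability is multiplied by at least $e^{-C\xi}$. By (10), the total increase in the $\Psi_\Gamma$ is at most
$$\frac\lambda\delta\cdot CH\xi\cdot\frac{C\Phi}\lambda\le C\varepsilon\Phi. \tag{15}$$
On this grid, every $\psi_{ic\Gamma}$ is at most $\psi_{\max}=CH\kappa(\xi)$.

We construct an estimate $\widetilde\Psi_\Gamma$ of $\Psi_\Gamma$, using an integer $m$ chosen below.

*Constant sites.* Their contribution is determined by at most $ks$ numbers, the total weights of each constant pattern in each class. By (10), these lie in $[0,C\Phi/\lambda]$. Round them down to multiples of $\Phi/(m\lambda)$.

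*Nonconstant sites.* If $I$ is empty, they contribute nothing. Otherwise, pad $I$ with blanks to size $p\le2|I|$, the least power of two that is at least $|I|$. Draw $m$ uniform, pairwise independent members. Using independent coins, label a drawn site $i$ with class $c$ with probability $a_{ic}$, and discard it with the remaining probability. Discard blanks. Give each retained pair $(i,c)$ weight $p/m$.

One labeled sample is used for all dense components of the tree. In each of them, let $\widehat t$ minimize $\widetilde\Psi_\Gamma$ on the grid.

**Lemma 11 (One sample suffices).** For a suitable $m=m(\varepsilon,k,\Lambda,s)$,
$$\mathbb E\sum_{\Gamma\text{ dense}}\ \max_{t\in\mathcal G^{\Gamma}}\bigl|\widetilde\Psi_\Gamma(t)-\Psi_\Gamma(t)\bigr|\le\varepsilon\Phi.$$

**Proof.** Fix a component and a grid vector. The estimate for nonconstant sites is unbiased. By pairwise independence, its standard deviation is at most $p\psi_{\max}/\sqrt m$. The error for constant sites is at most $ks\psi_{\max}\Phi/(m\lambda)$.

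By (8), $p\le Cb\Phi/\lambda$. The expected absolute error is therefore at most $Cb\psi_{\max}\Phi/(\lambda\sqrt m)$. Summing over grid vectors and dense components cancels $\lambda$ and gives
$$\frac{Cb\,\psi_{\max}|\mathcal G|^H}{\delta\sqrt m}\,\Phi .$$
The coefficient involves neither $n$ nor $M$, so a constant $m$ suffices. $\square$

### 3.7. Approximation guarantee and running time

**Algorithm 1. MixtureML**

1. If all sites are constant, return zero lengths.
2. For each choice of $\Phi,\lambda_1,\dots,\lambda_g$, compute the coarse solution and the pools, and draw $m$ members of each padded pool.
3. For each such choice, try all depth residues, all labelings of the samples (including discards), and all rounded weights of constant patterns.
4. In each trial, set the sparse components by (14) and minimize $\widetilde\Psi_\Gamma$ in each dense component.
5. Evaluate each candidate on the whole alignment by pruning, and return the best.

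**Proof of Theorem 1.** Consider the correct scales, residues, and rounded weights. By Lemma 11 and Markov's inequality, with probability at least $3/4$ the total estimation error over all trees is at most $4g\varepsilon\Phi$. This probability includes the random labels. The algorithm tries every labeling, so with at least the same probability one of its trials has this error bound.

Minimizing an estimate loses at most twice its maximum error. Lemma 10 and (15) thus give, on each tree,
$$\sum_\Gamma\Psi_\Gamma(\widehat t)\le\sum_\Gamma\Psi_\Gamma(t')+C\varepsilon\Phi.$$
The difference $\ell_{ic}-f_{ic}$ does not depend on the lengths. Combining (1), (11), (12), and (9), we obtain
$$F(\widehat t)\le\Delta(a)+\sum_{i,c}a_{ic}f_{ic}(t^+)+C\varepsilon\Phi\le(1+C\varepsilon)F^\star.$$
Rescaling $\varepsilon$ proves the guarantee for $F$. The guarantee for $L$ follows because $B\ge0$.

Up to factors depending on $\varepsilon,k,\Lambda,s$, there are $(\log N_{\rm in})^{g+1}$ trials, each using $O(nM\log(nM))$ operations. Appendix A treats numerical precision.

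To remove randomness, take the smallest field of characteristic two with at least $\max\{M,m\}$ elements, and fix distinct elements $x_1,\dots,x_m$. For a uniform seed $(\sigma,\sigma')$, the first $\log_2p$ bits of the values $\sigma+\sigma'x_l$ are uniform and pairwise independent. All trees can share a seed, since we only added their expectations. Try all $O((M+m)^2)$ seeds. For fixed $g$, the logarithmic factors are $O(N_{\rm in})$, which gives the deterministic bound. $\square$

### 3.8. Fitting weights and generators

**Proof of Theorem 2.** Let $Q,Q'$ be $\Lambda$-bounded generators with the same support, whose off-diagonal entries differ by at most $\theta$. We have
$$K'_t-K_t=\int_0^tK'_{t-u}(Q'-Q)K_u\,du .$$
For $t\le1$, (3) bounds the $(\alpha,\beta)$ entry in absolute value by $C\theta\,t^{\max\{1,d(\alpha,\beta)\}}$. For $t\ge1$, replace $K_u$ by $K_u-K_\infty$, using $(Q'-Q)K_\infty=0$. Exponential convergence then gives the bound $C\theta$, also in the limit $t=\infty$.

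With the lower bounds in (3), this shows that the logarithm of a diagonal transition changes by at most $C\theta\bar t$. The logarithm of an off-diagonal transition or of a stationary probability changes by at most $C\theta$. Jensen's inequality under the posterior and Lemma 5 give
$$\ell'\le\ell+C\theta\bigl(1+\mathbb E_\nu\mathcal E_t\bigr)\le(1+C\theta)\ell, \tag{16}$$
since $f\le\ell$ and $\ell\ge1/C$.

Choose a finite set $\mathcal Q$ of rational $\Lambda$-bounded generators that approximates every allowed generator in this sense. In the reversible case, $\mathcal Q$ can be taken reversible. For $\Lambda>1$, move the nonzero log-rates slightly toward $-\frac12\ln\Lambda$, which preserves reversibility and makes the bounds strict. Then write $Q_{\alpha\beta}=S_{\alpha\beta}\pi(\beta)$ with $S$ symmetric, and round both factors. For $\Lambda=1$, there are only finitely many generators.

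Take any mixture and replace each generator by its approximation. By (16) and convexity of $x\mapsto x^{1+C\theta}$, the loss $L$ grows by a factor of at most $1+C\theta$. Merge classes with the same tree index and generator. At most $s_0=(g+1)|\mathcal Q|$ classes remain, and any caps on their number are preserved.

Round each $(1-\theta)w_c$ up to a multiple of $1/\lceil s_0/\theta\rceil$, and give the remaining mass to one class. For $\theta\le1/2$, this adds at most $2\theta M\le C\theta L$.

Hence a finite list of mixtures, independent of the alignment, contains one whose optimum is within $1+C\theta$ of the joint infimum. Here $C$ depends only on $k,\Lambda$. Choose $\theta$ so that $C\theta\le\varepsilon/4$, apply Theorem 1 with accuracy $\varepsilon/4$ to every member, and keep the best result. $\square$

## 4. Hardness outside these assumptions

We use two known gap results. For some $\gamma>0$, it is NP-hard to estimate the maximum cut, or the independence number, of an $N$-vertex graph of maximum degree three within $\gamma N$ [14]. It is also NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\gamma$ fraction of the clauses, when each clause has three distinct variables and each variable occurs five times [15].

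Under CFN at rate $r$, edges flip independently, with probabilities $(1-e^{-2rt_e})/2$. The pattern on a clade, up to complementation, depends only on flips inside it. Such patterns are therefore independent for disjoint clades. A **cherry** is a clade of two leaves; they disagree with probability at most $1/2$.

### 4.1. Two rates of unbounded ratio

**Proof of Theorem 3(a).** Let a graph of maximum degree three have $N$ vertices, $m$ edges, and maximum cut size $\mu$. We may assume $N$ is large.

For each vertex $v$, form the clade $(((a_v,b_v),c_v),d_v)$. Add $D=\Theta(N/\sqrt{\ln N})$ extra cherries, and join all these clades into a binary tree. The **fast** class has rate $1$ and weight $2^{-N}$. The **slow** class has rate $2^{-6N}$ and the remaining weight.

We describe a site by its leaves in state $1$. The alignment contains:

- two **probes**, $\{a_u,b_v\}$ and $\{b_u,a_v\}$, for each graph edge $uv$;
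- $33$ copies of the probe $\{a_v,c_v\}$ for each vertex $v$;
- $12N$ **ballast** sites, each consisting of the first leaf of every extra cherry;
- $\lceil N^{3/2}\rceil$ constant sites.

Put $X=12N+2m-\mu\in[12N,15N]$. We show that
$$L^\star=3NX\ln2+o(N^2). \tag{17}$$
A sufficiently accurate constant-factor approximation then estimates $\mu$ within $\gamma N$.

*Upper bound.* Take a maximum cut. For a vertex on its first side, mark the pendant edges of $a_v$ and $c_v$. For a vertex on its second side, mark the pendant edge of $b_v$ and the edge above $\{a_v,b_v,c_v\}$. Also mark the first pendant edge of each extra cherry. Give marked edges length $2^{6N}/N^2$, and all others length $1/N^2$.

In the slow class, a constant site costs $O(1)$. Each vertex probe, and one probe of each cut edge, arises from two flips on marked edges and costs $O(\ln N)$.

Explain the other $X$ sites in the fast class, with all internal states zero. Each of the $2N+D$ marked edges contributes a factor exponentially close to $1/2$. The other edges cost $O(\ln N)$ in total. Including the class weight, each of these sites costs at most $3N\ln2+o(N)$.

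*Lower bound.* Consider any lengths with $L\le45N^2$. Delete the edges of length at least $N$. Connectivity then partitions the four leaves of vertex $v$ into $r_v+1$ blocks. Put $r=\sum_vr_v\le3N$.

Replacing all deleted edges by infinite edges changes fast-class probabilities by a factor of at most two. After this replacement, representatives of different blocks are independent and uniform. Every pattern therefore has fast-class probability at most $2^{1-r}$.

Call a probe **uncovered** if it is nonconstant on some block. It then requires a flip on one of at most six edges shorter than $N$. Its slow-class probability is at most $6N2^{-6N}\le2^{-4N}$.

Ballast sites satisfy the same bound. Let $p_l$ be the slow-class disagreement probability of extra cherry $l$. The fast-class value is no smaller, so each constant site costs at least $\sum_lp_l$. Hence $\sum_lp_l\le45\sqrt N$, and
$$\prod_lp_l\le(45\sqrt N/D)^D\le2^{-4N}.$$
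Each ballast site and each uncovered probe thus has mixture probability at most $3\cdot2^{-N-r}$. If $W$ probes are uncovered, then
$$L\ge(12N+W)(N+r)\ln2-O(N). \tag{18}$$

The paths from $a_v$ to $c_v$ and from $b_v$ to $d_v$ intersect. Consequently, the vertex probe is covered only for the partitions
$$a\,|\,c\,|\,bd,\qquad b\,|\,d\,|\,ac,\qquad a\,|\,b\,|\,c\,|\,d.$$
Suppose $n_1$ vertices have the third partition and $n_0$ have none of the three. Then
$$N+r\ge Y:=3N+n_1-2n_0\in[N,4N].$$

Reassigning these $n_0+n_1$ vertices to the first partition uncovers at most three edge probes each. The partitions then define a cut, and exactly one probe per cut edge is covered. It follows that $12N+W\ge X-3n_1+30n_0$. Finally,
$$(X-3n_1+30n_0)\,Y=3NX+n_1(X-3Y)+n_0(30Y-2X)\ge3NX.$$
Together with (18), this proves (17). $\square$

### 4.2. Missing entries

**Proof of Theorem 3(b).** Take a graph of maximum degree three with independence number $\alpha$. Use any tree with one leaf per vertex and an additional leaf $o$. For each vertex $v$, include a site observing only $o,v$, in equal states. For each edge $uv$, include $R$ sites observing only $u,v$, in different states.

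Let $\theta_v$ be the correlation of $o$ and $v$. Correlations multiply along paths, so that of $u,v$ is at least $\theta_u\theta_v$; the same observation is used in [1, Lemma 6]. Therefore
$$M\ln4-L\le\sum_v\ln(1+\theta_v)-R\sum_{uv}\theta_u\theta_v .$$
Let $S=\{v:\theta_v\ge R^{-1/2}\}$, and let $e(S)$ count its edges. The right side is at most
$$|S|\ln2-e(S)+N/\sqrt R\le\alpha\ln2+N/\sqrt R.$$

The value $\alpha\ln2$ is attained by making pendant edges infinite at the vertices outside a maximum independent set, and all other lengths zero. For a large constant $R$, we have $M=O(N)$, and the gap for $\alpha$ gives a constant relative gap for $L^\star$. $\square$

### 4.3. Many trees

**Proof of Theorem 3(c).** Take a formula as above with $g$ variables and $m$ clauses, and put $R=g$. Create a block of $R$ leaves for each literal and a block of $2R$ leaves for each clause. Give each of these leaves a twin that is zero at all sites. Each clause contributes one site, equal to $1$ exactly on its own block and on its three literal blocks.

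Build one tree $T_j$ per variable $j$. In the two literal blocks of $j$, and in the blocks of clauses not containing $j$, each leaf forms a cherry with its twin. Every other block forms a clade. Complete the tree arbitrarily.

Suppose the formula is satisfiable. In $T_j$, give infinite length to the pendant edges of the true literal's block. Do the same for the at most $15$ edges above the clade blocks used by clauses containing $j$. Set all other lengths to zero. Each site then has loss at most $(R+16)\ln2+\ln g$.

Conversely, fix any lengths and assign each site to its most likely class. Its loss in that class is a lower bound on its mixture loss. It pays at least $R\ln2$ on the tree of one of its own variables, and at least $2R\ln2$ on any other tree. Let $n_1$ count the sites of the second kind.

Suppose $T_j$ receives two clauses in which $j$ has opposite signs. On each of the $2R$ literal cherries, one of their sites agrees and the other disagrees. Together they pay at least $4R\ln2$. Let $n_2$ count these trees. Then
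$$L\ge(m+n_1+2n_2)R\ln2.$$
Setting each remaining variable to satisfy the clauses that contain it and are assigned to its tree leaves at most $n_1+5n_2$ clauses violated. In the gap case, $L^\star\ge(1+2\gamma/5)mR\ln2$. In the satisfiable case, $L^\star\le(1+o(1))mR\ln2$. $\square$

## 5. Discussion

Within the stated restrictions, hidden site classes do not prevent near-optimal likelihood fitting. The algorithm is not practical: for fixed $k,\Lambda,s$, our choices make the number of sample labelings triply exponential in $1/\varepsilon$.

Theorem 3(a) uses supplied rates whose ratio is exponential. It does not settle polynomial ratios, rates fitted without bounds, or the continuous gamma distribution. Theorem 2 concerns $L$ only, since the baseline $B$ changes when stationary distributions are fitted. The scheme also changes edge lengths independently, so it does not enforce a molecular clock, and it does not search over topologies.

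## Appendix A. Numerical precision

Lemmas 8 and 9 remain valid if each $U_i$ is replaced by an integer in $[U_i,2U_i]$, and $u'$ is normalized by the sum of these integers. The factor $1/4$ in (7) becomes $1/2$, and only constants change elsewhere. The iterates are then rational with polylogarithmic bit length, and the lengths in (14) are rational.

In dense components, it suffices to evaluate each $\psi_{ic\Gamma}$ within $1/m$, where $m$ is the sample size. This adds at most $Cb\Phi/(m\lambda)$ to an estimate, which the proof of Lemma 11 absorbs.

For fixed parameters, every positive candidate length is at most a constant and at least an inverse polynomial in $N_{\rm in}$. The nonnegative series in Lemma 4 computes transition probabilities to inverse-polynomial relative error and identifies zeros exactly. Stationary probabilities are bounded below and can be computed to the same accuracy.

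Pruning adds and multiplies only nonnegative numbers. Floating-point arithmetic with $O(\log N_{\rm in})$ bits therefore evaluates each candidate's loss to inverse-polynomial additive error. Since $F^\star\ge1/C$ in the nontrivial case, this is enough for the final comparison.
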